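# A Universal Classical Algorithm for Spiked Detection and the Limits of Quantum Spectral Speedups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hastings obtained a quartic quantum speedup for tensor principal component analysis by building both a Hamiltonian and an input state from the data. We ask how large a speedup this method can give when the Hamiltonian and the signal distribution are arbitrary. For detection in Gaussian noise with a constant relative gap, we show that the speedup is at most polynomial. A single classical algorithm, which samples the signal distribution and never sees the Hamiltonian, matches all such quantum algorithms at once. If the quantum algorithm needs $Q$ rounds of amplitude amplification and its gap is a large enough constant, the classical algorithm uses about $Q^4$ samples and vectors of about that dimension. The exponent $4$ in the number of samples is optimal. With advice, the polynomial simulation extends to any quantum subroutine that interacts with the data for a logarithmic time.

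## 1 Introduction

In a spiked detection problem one observes a vector $T\in\mathbb R^n$. One must decide whether it is pure Gaussian noise $G$, or whether
$$T=S+G$$
for a signal $S$ drawn from a known distribution. Spiked matrices, planted submatrices and codewords sent over a Gaussian channel are all examples. So is tensor PCA [1], where $n=N^p$ and $S=\lambda v^{\otimes p}$. For tensor PCA, Refs. [2,3] gave a hierarchy of spectral algorithms that trade runtime against $\lambda$.

Hastings [3] also gave a quantum algorithm. It forms a Hamiltonian $H(T)$ in which the signal creates an eigenvalue above the spectrum of the noise. It prepares an input state from $k$ copies of the data, with amplitude $1/Q$ on the corresponding eigenspace. It then runs phase estimation inside about $Q$ rounds of amplitude amplification. The power method takes time about $Q^4$, so the speedup is quartic.

Ref. [4] made this a general framework for planted inference. Later work sharpened the spectral bounds [5,6], found a faster classical algorithm for a sparse version [7], and proposed a larger, conditional speedup [8].

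The factor of four in Ref. [3] comes from a calculation for one Hamiltonian and one input state. The quantum runtime depends on the overlap and hardly at all on the dimension. One may therefore hope that another problem, or a better Hamiltonian, has an inverse polynomial overlap in a space of superpolynomial dimension. Ref. [3] suggests looking at other tensor networks and other inference problems, and Ref. [4] names the search for much better input states as an outstanding challenge.

Known simulations leave room for this. With a constant relative gap, the eigenspace is isolated by a polynomial of degree $O(\log Q)$, and evaluating it directly costs $n^{O(\log Q)}$. This is the bound given by the dequantization of Ref. [9] and by the low-degree method [10].

We show that the hope fails for every detection problem with Gaussian noise.

First, we give a classical algorithm that needs only a sampler for the signal. Suppose that some Hamiltonian linear in the data, of any dimension, separates signal from noise by a factor $1+\gamma$. Then our algorithm succeeds at the same signal strength, in time polynomial in $n$, $2^k$ and $Q$. For input states like that of Ref. [3] one has $2^k\le Q$.

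Second, suppose the separation exceeds a constant that depends only on the degree of the Hamiltonian in the data. Then, up to factors of ${\rm poly}(n)2^{O(k)}$ and logarithms, the algorithm needs $Q^4$ sample signals, works in dimension $Q^4$, and takes time $Q^8$ per input. We show that $Q^4$ samples can be necessary.

Third, we treat arbitrary quantum subroutines that interact with the data for a total time $\tau$, with no assumption about eigenvectors. A classical algorithm with advice either estimates the acceptance probability to accuracy $\epsilon$ or detects the signal itself, in time polynomial in $n$, $e^\tau$ and $1/\epsilon$.

The first result also has purely classical content. A Hamiltonian of dimension $D$ always has an input state with $Q=\sqrt D$. So whenever a spectral algorithm of this kind and of polynomial dimension exists, an equally good test can be found automatically in polynomial time.

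The fourth power has a simple explanation. Take some polynomials of the data that are orthonormal with respect to the noise, and let $M$ be their second moment matrix under the signal. The Frobenius norm of $M$ is the signal-to-noise ratio of a quadratic test. If it is large, that test detects the signal. If it is of order one, then all but $R$ eigenvalues of $M$ are at most about $R^{-1/2}$. Discarding them changes the signal part of any quantum state by an amplitude of about $R^{-1/4}$, which is negligible once $R\gg Q^4$. We then multiply the surviving polynomials by the entries of the data and repeat.

Growing and truncating a basis in this way is the idea of the density matrix renormalization group [11,12], and a related construction is used to train polynomial networks [13]. Complex noise and the addition of extra noise to the data are taken from Refs. [3,4]. Ref. [14] argues, for variational circuits, that quantum expectation values with non-negligible variance tend to live in small subspaces. Ref. [15] finds a quartic gap in a different setting, that of dequantized linear algebra. The new step here is that a failure of the truncation is itself a classical test for the signal.

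### 1.1 Definitions, Noise Ensembles, and Notation

The noise $G$ is a standard Gaussian vector in $\mathbb R^n$, and the signal has distribution $\pi$. The *error* of a test is the sum of its probabilities of being wrong on $G$ and on $S+G$.

We also use the complex ensemble $W=(G+iG')/\sqrt2$, where $G'$ is an independent copy of $G$. A polynomial in $z\in\mathbb C^n$ never involves $\bar z$. Its coefficients may be scalars, vectors or matrices. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. We set $\|g\|_2^2=\mathbb E|g(W)|^2$ and $x_+=\max(x,0)$. A matrix polynomial $F$ is *$q$-normalized* if $\mathbb E\|F(W)\|^q\le1$.

A *guided Hamiltonian* of degree $d$ with $k$ factors consists of a unit vector $\psi$ and matrix polynomials $B_1,\dots,B_k,H$ of degree at most $d$. Their sizes are finite and compatible but otherwise arbitrary. For every $S$ in the support of $\pi$, we require that $H(S)$ be Hermitian and that $\|B_i(S)\|\le1$. The input state is
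$$\Psi(z)=B_k(z)\cdots B_1(z)\psi .$$
A signal $S$ is *$(\Lambda,Q)$-visible* if the projection of $\Psi(S)$ onto the eigenvalues $\ge\Lambda$ of $H(S)$ has norm at least $1/Q$. We do not assume that any of these matrices can be implemented efficiently.

Remark: these are the quantities that control the algorithm of Ref. [3]. There $H$ is the Hamiltonian of $n_{bos}$ bosons in units of the noise bound $E_{max}$, with $d=1$ for even $p$ and $d=2$ for odd $p$. The ratio $\Lambda$ is $E_0/E_{max}$. Each of the $k=n_{bos}/p$ factors tensors the state with $z/(2\sqrt n)$, so $Q=(2/\lambda)^k$. For $\lambda$ of order $N^{-p/4}$, this gives $Q^4\approx N^{n_{bos}}$.

Classical costs count operations on real numbers. Sampling and matrix diagonalization are treated as exact, and the degree $d$ is fixed.

### 1.2 Outline

Section 2 collects facts about polynomials of Gaussian noise, and section 3 gives the classical algorithm. Section 4 compares it with spectral algorithms: the quartic bound is theorem 1, and the result for an arbitrary constant gap is theorem 2. Section 5 treats general quantum subroutines in theorem 3. Section 6 proves the lower bound, theorem 4. Section 7 discusses what remains open.

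## 2 Polynomials of Gaussian Noise

The monomials $W^\alpha$ are orthogonal, with $\mathbb E|W^\alpha|^2=\alpha!$. So, for a polynomial $g$ of degree at most $D$ and any $a\ge1$,
$$\mathbb E\,g(W)=g(0),\qquad \|g\|_2\le\|g(a\,\cdot)\|_2\le a^D\|g\|_2. \tag{1}$$

We use two standard inequalities. The first is hypercontractivity [16]. If $g$ is a vector-valued polynomial of degree at most $D$ in real Gaussian variables and $r\ge2$, then
$$(\mathbb E|g|^r)^{1/r}\le(r-1)^{D/2}(\mathbb E|g|^2)^{1/2}. \tag{2}$$
The second is Borell's reverse inequality [17]. If $G,G^*$ are jointly Gaussian standard vectors with cross-covariance $I/2$, and $u,v\ge0$, then
$$\mathbb E[u(G)v(G^*)]\ge(\mathbb E\sqrt u)^2(\mathbb E\sqrt v)^2. \tag{3}$$

**Lemma 1.** Let $g$ be a vector-valued polynomial of degree at most $D$ in Gaussian variables, with $D\ge1$. Let $F$ be a matrix depending on the same variables. If $q\ge D+2$, then
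$$(\mathbb E|Fg|^2)^{1/2}\le e^2\,(\mathbb E\|F\|^q)^{1/q}\,(\mathbb E|g|^2)^{1/2}.$$

*Proof.* Apply Hölder's inequality with $1/q+1/r=1/2$, and then Eq. (2). We have $r-1=1+4/(q-2)$, so $(r-1)^{D/2}\le e^2$. ∎

**Lemma 2.** If $g$ is a scalar polynomial of degree at most $D$, then $|g(W)|\ge4^{-D}|g(0)|$ with probability at least $1/2$.

*Proof.* We may assume $g(0)=1$. Let $\zeta$ be uniform on the unit circle, so that $\zeta W$ has the distribution of $W$. For fixed $W$, the polynomial $g(\zeta W)$ is a product of at most $D$ factors $1-a\zeta$.

If $|a|\le1$, then $\log|1-a\zeta|$ has mean zero and is at most $\log2$. Its negative part therefore has mean at most $\log2$. The same bound holds for $|a|>1$, because then $|1-a\zeta|\ge|1-\bar\zeta/a|$. So the negative part of $\log|g(W)|$ has mean at most $D\log2$, and Markov's inequality gives the claim. ∎

We can turn one real observation into two independent complex ones. A *splitting* of $T$ is the pair
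$$z=T+\sqrt3\,G_0+2G_1+i\sqrt8\,G_2,\qquad z'=T+\sqrt3\,G_0-2G_1+i\sqrt8\,G_3,$$
where $G_0,\dots,G_3$ are fresh standard Gaussian vectors. For $T=S+G$, computing covariances shows that $(z,z')$ is distributed as $(S+4W,S+4W')$ with $W,W'$ independent.

Different splittings of $T$ share the noise $G$. The next lemma shows that repetition still helps.

**Lemma 3.** Fix $S$, and let $\mathcal B$ be an event about $(z,z')$ of probability at least $p_0$. The probability that $\mathcal B$ fails for each of $J$ splittings of the same $T=S+G$ is at most $1/(Jp_0^2)$.

*Proof.* Put $G^*=(G+\sqrt3G_0)/2$, $h=\Pr[\mathcal B\mid G]$ and $v=\Pr[\mathcal B\mid G^*]$. Let $u$ be the indicator of $h\le x$. Given $G^*$, the event $\mathcal B$ is independent of $G$, so $\mathbb E[uv]=\mathbb E[uh]\le x\Pr[h\le x]$.

Since $\mathbb E\sqrt v\ge\mathbb Ev\ge p_0$, Eq. (3) gives $\Pr[h\le x]\le x/p_0^2$. Hence
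$$\mathbb E(1-h)^J\le\mathbb Ee^{-Jh}=\int_0^\infty Je^{-Jx}\Pr[h\le x]\,dx\le\frac1{Jp_0^2}.\qquad∎$$

Our tests have the form $\kappa(z,z')=y(\bar z')^\dagger M\,y(z)$, where $y$ is a vector polynomial and $M$ is Hermitian. This is a polynomial in $(z,z')$ of at most twice the degree of $y$. For real $S$, independence gives
$$\mathbb E|\kappa(S+W,S+W')|^2={\rm tr}(M\Sigma M\Sigma),\qquad \Sigma=\mathbb E\,y(S+W)y(S+W)^\dagger. \tag{4}$$

## 3 Classical Algorithm

The algorithm has positive integer parameters $d,t,R$ and an error parameter $0<\eta<1/2$. Define
$$c=2^{9d},\qquad \theta_j=\frac{6c^j}\eta,\qquad R'=R\binom{n+d}d,\qquad K=\Big\lceil2R'\log\frac{2tR'}\eta\Big\rceil .$$
We have not tried to optimize constants.

> **Algorithm 1 (training).** The input is a sampler for $\pi$. Let $x_0$ be the constant polynomial $1$. For $j=1,\dots,t$:
>
> 1. Multiply each entry of $x_{j-1}$ by each monomial of degree at most $d$. Orthonormalize these products, using the empirical inner product on $\lceil8t\,9^{dt}R'^2/\eta\rceil$ fresh samples of $W$. Call the resulting vector of polynomials $y_j$.
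> 2. Start from $M=\theta_jI/\sqrt{R'}$. Draw $K$ fresh signals in turn. For each signal $S$, if $y_j(S)^\dagger My_j(S)<\theta_j^2$, add $y_j(S)y_j(S)^\dagger/K$ to $M$. Call the final matrix $M_j$.
> 3. Let $x_j$ be the coordinates of $y_j$ along the top $R$ eigenvectors of $M_j$, or along all of them if there are fewer.

The polynomials are never expanded into monomials. We store only the linear maps used in steps 1 and 3. Since $y_j$ has at most $R'$ entries, evaluating every $y_j$ at one point costs $O(tR'^2)$ operations. Training uses $tK$ signals and takes time polynomial in $R'$, $2^t$ and $1/\eta$.

> **Algorithm 2 (detection).** The input is $T$. Form $J=\lceil4/\eta\rceil$ splittings $(z,z')$ of $T$. Report a signal if, for some splitting and some $j$,
> $$|y_j(\bar z')^\dagger M_j\,y_j(z)|\ge16^{-dj}\theta_j^2 .$$

### 3.1 Flagged Signals

Call a signal $S$ *flagged* if $y_j(S)^\dagger M_jy_j(S)\ge\theta_j^2$ for some $j$. Let $U$ be the set of unflagged signals.

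The matrix $M$ only increases during step 2. So a signal in $U$ would pass the test in that step at any time. Also, any signal that passes this test satisfies
$$|y_j(S)|^2\le\theta_j\sqrt{R'}. \tag{5}$$

**Lemma 4.** With probability at least $1-\eta$ over the training, the following hold for every $j$.

- (a) The entries of $y_j$ span all the products in step 1, and $\frac12I\preceq\mathbb E\,y_j(W)y_j(W)^\dagger\preceq2I$.
- (b) $\|M_j\|_F\le2\theta_j$.
- (c) $\mathbb E_{S\sim\pi}\big[y_j(S)y_j(S)^\dagger\,\mathbf 1_U(S)\big]\preceq2M_j$.

*Proof.* Fix $j$ and condition on the earlier stages.

(a) Let $u$ be an exactly orthonormal basis for the span of the products. Let $\Gamma$ be its empirical Gram matrix on the $s$ samples used in step 1. By Eq. (2),
$$\mathbb E\|\Gamma-I\|_F^2\le\mathbb E|u(W)|^4/s\le9^{dt}R'^2/s\le\eta/(8t).$$
So $\|\Gamma-I\|\le1/2$ except with probability $\eta/(2t)$, and this implies (a).

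(b) Initially $\|M\|_F^2\le\theta_j^2$. By Eq. (5), each update adds at most $2\theta_j^2/K+\theta_j^2R'/K^2$. There are at most $K$ updates, and $K\ge R'$.

(c) We use the method of Ahlswede and Winter [18]. Let $C_i=y_j(S)y_j(S)^\dagger/(2\theta_j\sqrt{R'})$ if the $i$-th signal passes the test, and let $C_i=0$ otherwise. Then $0\preceq C_i\preceq I/2$. Let $\bar C_i$ be its expectation given the past, and put $D_i=\bar C_i/2-C_i$.

Given the past, $\mathbb ED_i=-\bar C_i/2$ and $\mathbb ED_i^2\preceq\mathbb EC_i^2\preceq\bar C_i/2$. Since $e^{D_i}\preceq I+D_i+D_i^2$, we get $\mathbb Ee^{D_i}\preceq I$. The Golden–Thompson inequality then gives $\mathbb E\,{\rm tr}\exp(\sum_iD_i)\le R'$. So, except with probability $\eta/(2t)$,
$$\sum_i\bar C_i\preceq2\sum_iC_i+2\log(2tR'/\eta)\,I .$$
Multiply by $2\theta_j\sqrt{R'}/K$. The left side is then at least the expectation in (c), because signals in $U$ always pass. The right side is at most $2M_j$, by the choice of $K$. ∎

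We say that training *succeeds* when the conclusions of lemma 4 hold.

**Lemma 5.** Suppose training succeeds. Algorithm 2 reports a signal on input $G$ with probability at most $\eta$. For each flagged $S$, it reports a signal on input $S+G$ with probability at least $1-\eta$.

*Proof.* Let $\kappa_j$ be the $j$-th test polynomial. It has degree at most $2dj$. By Eqs. (1) and (4),
$$\mathbb E|\kappa_j(4W,4W')|^2\le2^{8dj}\cdot4\|M_j\|_F^2\le16\cdot2^{8dj}\theta_j^2 .$$
On one splitting of $G$, the $j$-th test therefore fires with probability at most $16\cdot2^{16dj}/\theta_j^2=\frac49\eta^24^{-dj}$. Summing over $j$ and over $J\le5/\eta$ splittings gives less than $\eta$.

If $S$ is flagged, then $\kappa_j(S,S)\ge\theta_j^2$ for some $j$. Apply lemma 2 to $\kappa_j(S+4W,S+4W')$. This test fires on one splitting with probability at least $1/2$, and lemma 3 completes the proof. ∎

### 3.2 Unflagged Signals

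For a vector-valued function $g$, define
$$[g]=\big(\mathbb E_{S\sim\pi}\,|g(S)|^2\,\mathbf 1_U(S)\big)^{1/2}.$$
The next lemma says that, on unflagged signals, the polynomials found in training reproduce every product of normalized operators. The dimension of the operators plays no role.

**Lemma 6.** Suppose training succeeds. Let $X_0$ be a unit vector, and let $F_1,\dots,F_t$ be $(dt+2)$-normalized matrix polynomials of degree at most $d$ and of compatible sizes. Then there are vector polynomials $X_j,Z_j$ and matrices $A_j$ with
$$F_jX_{j-1}=X_j+Z_j,\qquad X_j=A_jy_j,\qquad\|A_j\|_F\le16^j,$$
and
$$[X_j]\le5\eta^{-1/2}c^j,\qquad[Z_j]\le5\eta^{-1/2}c^jR^{-1/4}.$$

*Proof.* Assume inductively that the entries of $X_{j-1}$ are linear combinations of the entries of $x_{j-1}$, and that $\|X_{j-1}\|_2\le\sqrt2\cdot16^{j-1}$. Then $F_jX_{j-1}=Ay_j$ for some matrix $A$. By lemma 4(a) and lemma 1,
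$$\|A\|_F\le\sqrt2\,\|F_jX_{j-1}\|_2\le2e^2\,16^{j-1}\le16^j .$$
Let $P$ project onto the eigenvectors kept in step 3. Put $A_j=AP$, $X_j=A_jy_j$ and $Z_j=A(I-P)y_j$. Then $X_j$ satisfies the inductive hypothesis, by lemma 4(a).

By lemma 4(b), every discarded eigenvalue of $M_j$ is at most $2\theta_j/\sqrt R$. So lemma 4(c) gives
$$[Z_j]^2\le2\,{\rm tr}\big(A(I-P)M_j(I-P)A^\dagger\big)\le\frac{4\theta_j\,256^j}{\sqrt R}\le\frac{24\,c^{2j}}{\eta\sqrt R},$$
where we used $c\ge256$. The bound on $[X_j]$ follows in the same way from $\|M_j\|\le2\theta_j$. ∎

## 4 Comparison with Spectral Algorithms

### 4.1 Large Gap

When the gap is a large constant, almost every visible signal is flagged.

**Theorem 1.** Given $d,k,Q,\eta$, let
$$R=\big\lceil(20\,c^kQ/\eta)^4\big\rceil,\qquad t=k+\big\lceil\tfrac14\log_2R\big\rceil .$$
Suppose there exists a guided Hamiltonian of degree $d$ with $k$ factors, in which $H$ and all $B_i$ are $(dt+2)$-normalized, such that $S\sim\pi$ is $(2c,Q)$-visible with probability at least $1-\beta$. Then algorithms 1 and 2 solve the detection problem with error at most $\beta+5\eta$.

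Up to logarithmic factors, training uses $O(n^dR)$ signals, and each input is then decided in time $O(n^{2d}R^2/\eta)$. The training time is polynomial in $n$ and $R$.

*Proof.* Write $t=k+m$ and $\Lambda=2c$. Apply lemma 6 with $X_0=\psi$ and the factors $B_1,\dots,B_k,H,\dots,H$.

Fix a visible $S$ and evaluate everything at $S$. Let $\Pi$ project onto the eigenvalues $\ge\Lambda$ of $H$. Since $\|B_i\|\le1$, we have $|\Psi-X_k|\le\sum_{j\le k}|Z_j|$. For $j>k$, the identity $HX_{j-1}=X_j+Z_j$ gives
$$\Lambda|\Pi X_{j-1}|\le|\Pi X_j|+|Z_j|.$$
Combining these,
$$\frac1Q\le|\Pi\Psi|\le\sum_{j=1}^k|Z_j|+\sum_{i=1}^m\Lambda^{-i}|Z_{k+i}|+\Lambda^{-m}|X_t|. \tag{6}$$

Call the right side $g(S)$. By lemma 6 and the triangle inequality,
$$[g]\le5\eta^{-1/2}c^k\big(2R^{-1/4}+R^{-1/4}+2^{-m}\big)\le20\,\eta^{-1/2}c^kR^{-1/4}\le\frac{\sqrt\eta}Q .$$
By Markov's inequality, $S$ is both visible and unflagged with probability at most $\eta$. Invisible signals contribute $\beta$ to the error, lemma 5 contributes $2\eta$, and failure of training contributes $2\eta$. The costs follow from section 3, since $2^t$ is polynomial in $R$. ∎

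Remark: suppose the input state is built from $k$ copies of $T$, and $|S|\le n^{1/2-\Omega(1)}$. Larger signals are already detected by $|T|^2$. Then $Q\ge n^{\Omega(k)}$, so $c^k=Q^{o(1)}$ and $R=Q^{4+o(1)}$ for fixed $\eta$.

### 4.2 Arbitrary Constant Gap

Theorem 1 leaves open the possibility that a quantum algorithm improves a detection threshold by a constant factor. We now exclude this for linear Hamiltonians, under the condition used in Ref. [3]: the signal eigenvalue exceeds the noise bound by any fixed factor.

By lemma 6, on unflagged signals a state of high energy is close to a linear function of $y_t(S)$. Finding a Hamiltonian that favors this state is a convex problem.

Let $\rho^2=\theta_t\sqrt{R'}$ and $\hat y=y_t/\rho$. By Eq. (5), $|\hat y|\le1$ on $U$. For a Hermitian matrix function $L(T)=L_0+\sum_\mu T_\mu L_\mu$, define
$$\mathcal L(L)=\mathbb E\,\lambda_{\max}(L(G))_++\mathbb E\Big[\mathbf 1_U(S)\big(1-\hat y(S)^\dagger L(S+G)\,\hat y(S)\big)_+\Big].$$
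This function is convex in the coefficients of $L$.

> **Algorithm 3.** Run algorithm 1 with $d=1$. Approximately minimize $\mathcal L$ over a Frobenius ball, by stochastic subgradient descent. On input $T$, report a signal if algorithm 2 does. Otherwise, report a signal with probability $\min(1,\lambda_{\max}(L(T))_+)$.

**Theorem 2.** For each $0<\gamma\le1/2$ there is a constant $C$ with the following property. Given $k,Q,\eta$, let $q=C\log(n2^kQ/\eta)$. Suppose there exists a guided Hamiltonian of degree $1$ with $k$ factors such that:

- each $B_i$ is $q$-normalized;
- $H(T)=\sum_\mu T_\mu H_\mu$ with Hermitian $H_\mu$, and $\mathbb E\|H(G)\|^q\le1$;
- $\|H(S)\|\le1/\gamma$ on the support of $\pi$;
- $S\sim\pi$ is $(1+\gamma,Q)$-visible with probability at least $1-\beta$.

Then algorithm 3, with parameters depending only on $n,k,Q,\gamma,\eta$, has error at most $\beta+9\eta$. Its total time, including training, is $(n2^kQ/\eta)^{O_\gamma(1)}$.

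*Proof.* Suppose training succeeds. On $U$ we have $\lambda_{\max}(L)_+\ge\hat y^\dagger L\hat y$. So by lemma 5 the error is at most $\mathcal L(L)+2\eta$. We exhibit an $L^*$ with polynomially bounded coefficients and $\mathcal L(L^*)\le\beta+4\eta$.

*A state of high energy.* Let
$$m=\Big\lceil\frac2{\gamma^2}\log\frac{32Q^2}{\gamma^2\eta}\Big\rceil,\qquad\omega(x)=\Big(\frac{1+\gamma x}2\Big)^m,\qquad a=\frac{4Q}{\sqrt\gamma\,\omega(1+\gamma)} .$$
Put $t=k+m$ and $\xi(S)=a\,\omega(H(S))\Psi(S)$. Always $|\xi|\le a$, and for visible $S$ we have $|\xi|^2\ge16/\gamma$.

The function $\omega$ is increasing on the spectrum of $H(S)$, and $\omega(1+\gamma/2)\le e^{-m\gamma^2/4}\omega(1+\gamma)$. So for every signal,
$$\langle\xi|H(S)-1-\gamma/2|\xi\rangle\ge-\frac2\gamma\,a^2\omega(1+\gamma/2)^2\ge-\eta .$$

Write $\langle\xi|H(G)|\xi\rangle=|\xi|^2\zeta$. Given $S$, the variable $\zeta$ is a centered Gaussian with $\mathbb E|\zeta|^q\le1$, so its variance is $O(1/q)$. With $E=1+\gamma/4$,
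$$\langle\xi|H(S+G)-E|\xi\rangle\ge\frac\gamma8|\xi|^2-\eta-a^2\big(|\zeta|-\gamma/8\big)_+ .$$
It follows that
$$\mathbb E\big(1-\langle\xi|H(S+G)-E|\xi\rangle\big)_+\le\beta+\eta+a^2e^{-\Omega(q\gamma^2)}. \tag{7}$$

*Approximating the state.* Let $F=(1+\gamma H)/2$. It is $q$-normalized, because $(\mathbb E\|H(W)\|^q)^{1/q}\le\sqrt2$. It also satisfies $\|F(S)\|\le1$. Apply lemma 6 to $B_1,\dots,B_k,F,\dots,F$, and put $\tilde\xi=aX_t$. Then $|\xi-\tilde\xi|\le a\sum_j|Z_j|$ at every signal, so
$$\Delta:=[\xi-\tilde\xi]\le10\,a\,\eta^{-1/2}c^tR^{-1/4}.$$

We have $\mathbb E_G\|H(S+G)-E\|\le3/\gamma$. So, on $U$, replacing $\xi$ by $\tilde\xi$ changes the expectation in Eq. (7) by at most $(3/\gamma)\Delta(2a+\Delta)$. Choose $R=(2^kQ/\eta)^{O_\gamma(1)}$ to make this at most $\eta$.

*The Hamiltonian.* Define
$$L^*(T)=a^2\rho^2A_t^\dagger\big(H(T)-E\big)A_t .$$
Then $\hat y^\dagger L^*(T)\hat y=\langle\tilde\xi|H(T)-E|\tilde\xi\rangle$. Also,
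$$\mathbb E\,\lambda_{\max}(L^*(G))_+\le a^2\rho^2256^t\,\mathbb E(\|H(G)\|-E)_+\le a^2\rho^2256^tE^{1-q}.$$
None of $a,\rho,t$ depends on $q$. For $C$ large, this bound and the last term of Eq. (7) are each at most $\eta$, and $q\ge t+2$ as lemma 6 requires. Hence $\mathcal L(L^*)\le\beta+4\eta$.

*Minimization.* Since $H_\mu=\mathbb E[G_\mu H(G)]$, we have $\|H_\mu\|\le1$. So the coefficients of $L^*$ lie in the Frobenius ball of radius $r=2\sqrt{n+1}\,a^2\rho^2256^t$. Algorithm 3 uses this ball.

One sample $(S,G)$ gives an unbiased subgradient of $\mathcal L$, of norm at most $2+|G|+\mathbf 1_U(S)|S+G|$. On $U$, lemma 4(a) and Eq. (5) give $|S|^2\le2|y_1(S)|^2\le2\theta_1\sqrt{R'}$. So the subgradient has a polynomially bounded second moment $\sigma^2$.

After $s$ steps, projected stochastic subgradient descent has expected excess loss $O(r\sigma/\sqrt s)$ [19]. Polynomially many steps make this at most $\eta$. Adding $2\eta$ for the failure of training gives the stated error. ∎

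Taking $\eta=1/n$, we find that classical hardness carries over to these quantum algorithms.

**Corollary 1.** Let $\pi$ be samplable in polynomial time, and suppose no classical polynomial-time algorithm detects it with error $o(1)$. Then, with $\eta=1/n$, no guided Hamiltonian with $Q={\rm poly}(n)$, $k=O(\log n)$ and $\beta=o(1)$ satisfies the hypotheses of theorem 1, or those of theorem 2 for any fixed $\gamma$.

For example, a polynomial-time quantum algorithm of this kind for tensor PCA at some $\lambda=o(N^{-p/4})$ would give a classical one at the same $\lambda$.

## 5 General Quantum Algorithms

Visibility refers to the noiseless Hamiltonian $H(S)$. A quantum algorithm might succeed for a subtler reason, or might not estimate eigenvalues at all. In this section we drop these assumptions. The price is that the classical algorithm needs advice.

Let $H$ be a matrix polynomial of degree at most $d$ that is Hermitian at real arguments. An *experiment* starts from a fixed unit vector and applies a finite sequence of operations of three types:

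- any contraction that does not depend on $T$, at no cost;
- an evolution $e^{-isH(T)}$, at cost $|s|$;
- multiplication by $H(T)$, at cost $1$.

Let $f(T)$ be the squared norm of the final vector. Free contractions include all unitaries and projections, so $f$ can be an acceptance probability. Ancillas, controlled evolutions and the factors $B_i$ are included by making them blocks of one larger $H$. Preparing the input state and filtering out the noise eigenvalues, at a constant relative gap, costs $O(k+\log Q)$.

**Theorem 3.** Consider an experiment of cost $\tau$, and let $0<\epsilon,\eta<1/2$. Let $q=C_d(\tau+\log(1/\epsilon\eta))$ for a large enough constant $C_d$. Call $S$ *admissible* if $\mathbb E\|H(S+G)\|^q\le1$, and assume that $S=0$ is admissible.

There is a randomized classical algorithm, with time and advice $(ne^\tau/\epsilon\eta)^{O_d(1)}$, that either reports a signal or outputs a number. It has the following properties.

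- (a) On input $G$, it reports a signal with probability at most $\eta$.
- (b) For every admissible $S$, on input $T=S+G$, the probability that it outputs a number farther than $\epsilon$ from $f(T)$ is at most $\eta$.

The advice depends on the experiment, but not on the signal or its distribution.

*Proof.* Put $\epsilon'=\epsilon\sqrt\eta/3$. Throughout, $S$ is admissible.

*Reduction to a product.* Write $f$ as a bra times a ket. Replace $H$ by $uH$ in the exponentials, expand in $u$ to order $l$, and set $u=1$. By Taylor's theorem, the remainder is at most
$$\max(1,\|H(T)\|)^{2\tau+l+1}\,\frac{(2\tau)^{l+1}}{(l+1)!}.$$
For some $l=O(\tau+\log(1/\epsilon'))$, this has root mean square at most $\epsilon'$.

Each retained term is a product of contractions and at most $m=l+\lceil2\tau\rceil$ factors of $H$. The absolute values of the coefficients sum to at most $e^{2\tau}$. Padding with identities and taking a direct sum, the retained part is
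$$f_0(T)=\langle\chi|H_m(T)\cdots H_1(T)|\psi\rangle .$$
Here $|\psi|=1$ and $|\chi|\le e^{2\tau}$. Each $H_j$ has degree at most $d$ and satisfies $(\mathbb E\|H_j(S+G)\|^q)^{1/q}\le2$.

*Averaging over the noise.* Let $F(z)=\mathbb E_gf_0(z+g)$, where $g$ is a standard real Gaussian vector. Let $\mathcal P$ be the Hilbert space of vector polynomials in $g$ of degree at most $D=dm$, with the Gaussian inner product. Let $\hat H_j(z)$ multiply by $H_j(z+g)$ and then project onto $\mathcal P$. Regarding $\chi$ and $\psi$ as constant polynomials,
$$F(z)=\langle\chi|\hat H_m(z)\cdots\hat H_1(z)|\psi\rangle,$$
because the degree in $g$ never exceeds $D$.

By Eq. (1), $f_0(T)=\mathbb E_{G'}F(T+iG')$. Averaging over $G'$ in this way sends monomials to Hermite polynomials. These are orthogonal and have the same norms as the monomials do in the complex ensemble. So for every polynomial $r$,
$$\mathbb E_G\big|\mathbb E_{G'}\,r(S+G+iG')\big|^2=\mathbb E|r(S+W)|^2. \tag{8}$$

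*Bounding the factors.* Consider $H_j(S+G\cos\vartheta+G'\sin\vartheta)$ as a trigonometric polynomial of degree at most $d$, with values in the Banach space $L^q$. Its norm is at most $2$ for real $\vartheta$. After multiplication by $e^{id\vartheta}$ it is a polynomial in $e^{i\vartheta}$. By the maximum principle, its norm at $\vartheta=iu$ is at most $2e^{du}$ for $u\ge0$.

The vector $g+aW$ is distributed as $G\cosh u+iG'\sinh u$, where $\sinh u=a/\sqrt2$. For $0\le a\le\sqrt2$ we have $e^u<3$. Applying lemma 1 in the variable $g$, we obtain
$$\big(\mathbb E\|\hat H_j(S+aW)\|^q\big)^{1/q}\le b:=2e^23^d .$$
We take $q\ge2m$. By Hölder's inequality, any product of at most $m$ of these norms then has root mean square at most $b^m$.

*Truncation.* Fix $\mu>0$, and let $X_0=\psi$. Given $X_{j-1}$, put $Y_j=\hat H_jX_{j-1}$. Let $P_j$ project onto the eigenvalues larger than $\mu$ of $\mathbb E\,Y_j(W)Y_j(W)^\dagger$. Put $X_j=P_jY_j$ and $Z_j=Y_j-X_j$.

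This matrix has trace at most $b^{2m}$, so $P_j$ has rank at most $b^{2m}/\mu$. Each $Y_j$ therefore takes values in a fixed space of dimension at most $\binom{n+d}d b^{2m}/\mu$. The advice consists of the coefficients of the $\hat H_j$, the projectors, and the functional $\langle\chi|$, all restricted to these spaces.

Let $\sigma_j(S)=\mathbb E\,Z_j(S+W)Z_j(S+W)^\dagger$. By construction,
$$\|\sigma_j(0)\|_F^2\le\mu b^{2m}. \tag{9}$$

The algorithm has further parameters $s,J,J'$. It forms $J$ splittings of $T$, and reports a signal if any $\kappa_j(z,z')=Z_j(\bar z')^\dagger Z_j(z)$ has absolute value at least $s/2$. Otherwise it outputs the average of $\tilde F(T+iG')$ over $J'$ samples of $G'$, where $\tilde F=\langle\chi|X_m\rangle$.

*First case: $\|\sigma_j(S)\|_F\ge s$ for some $j$.* By Eqs. (1) and (4), $\mathbb E|\kappa_j(S+4W,S+4W')|^2\ge s^2$. By Eq. (2) with $r=4$ and the Paley–Zygmund inequality, $|\kappa_j|\ge s/2$ with probability at least $p_0=9^{-2D}/2$. Take $J=\lceil1/(\eta p_0^2)\rceil$. By lemma 3, a signal is reported with probability at least $1-\eta$. So (b) holds.

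*Second case: $\|\sigma_j(S)\|_F<s$ for all $j$.* We have $F-\tilde F=\sum_jV_jZ_j$, where $V_j=\langle\chi|\hat H_m\cdots\hat H_{j+1}$. Put $h(w,w')=V_j(S+w)Z_j(S+w')$. Then
$$\mathbb E|h(W,W')|^2\le\|\sigma_j(S)\|\;\mathbb E|V_j(S+W)|^2\le s\,e^{4\tau}b^{2m}.$$
We need a bound with both arguments equal. Write $W,W'=(W_1\pm W_2)/\sqrt2$, with $W_1,W_2$ independent. By Eq. (1), averaging $h(W,W')$ over $W_2$ gives $h(W_1/\sqrt2,W_1/\sqrt2)$. Jensen's inequality and Eq. (1) now give
$$\mathbb E|h(W,W)|^2\le2^D\,\mathbb E|h(W,W')|^2.$$

By Eq. (8), the difference $f_0(T)-\mathbb E_{G'}\tilde F(T+iG')$ has root mean square at most $m2^{D/2}e^{2\tau}b^m\sqrt s$. Choose $s$ to make this equal to $\epsilon'$.

The sampling error has mean square at most $e^{4\tau}b^{2m}/J'$, because $T+iG'$ is distributed as $S+\sqrt2W$. Choose $J'$ to make this at most $\epsilon'^2$. The three errors together have root mean square at most $\epsilon\sqrt\eta$, and (b) follows from Markov's inequality.

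*False reports.* By Eqs. (1), (4) and (9), a signal is reported on input $G$ with probability at most $4Jm\,16^{2D}\mu b^{2m}/s^2$. Choose $\mu$ to make this at most $\eta$.

Each of $J,J',1/s,1/\mu$ is $(2^m/\epsilon\eta)^{O_d(1)}$, which gives the stated cost. ∎

Suppose a quantum algorithm detects the signal by deciding whether $f(T)\ge Q^{-2}$ or $f(T)\le Q^{-2}/2$, as amplitude amplification does in $O(Q)$ rounds. Apply theorem 3 with $\epsilon=Q^{-2}/5$. This gives a classical test at the same signal strength, whose error is larger by at most $3\eta$. If $\tau=O(\log(nQ))$, its size is polynomial in $n$ and $Q$.

## 6 Random Codes

We now show that the fourth power in theorem 1 is necessary.

Fix $k$, let $n$ be a multiple of $k$, and put $K_0=(n/k)^k$. Choose codewords $w_1,\dots,w_{K_0}\in\{\pm1\}^n$ independently and uniformly. Let $\pi$ be uniform on the signals $\delta w_a$, where $\delta=n^{-1/4}/\log n$.

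**Theorem 4.** As $n\to\infty$, the following hold.

- (a) With high probability there is a guided Hamiltonian of degree $1$ with $k$ factors, with $H$ and all $B_i$ $(\log^2n)$-normalized, for which every signal is $(\Lambda,Q)$-visible. Here $\Lambda\to\infty$ and $Q^4=K_0^{1+o(1)}$.
- (b) Any algorithm that learns about $\pi$ only from $o(K_0)$ samples has error at least $1-o(1)$, averaged over the code.
- (c) Fix in advance any family of $2^{o(K_0)}$ randomized tests. With high probability, every test in the family has error at least $1-o(1)$.

*Proof.* (a) Divide the coordinates into $k$ equal blocks. Let $u_a\in\mathbb R^{K_0}$ be the normalized tensor product of the blocks of $w_a$. These are independent unit vectors with $\mathbb E\sum_au_au_a^\dagger=I$. By the matrix Chernoff bound [18], with high probability
$$\nu:=\Big\|\sum_au_au_a^\dagger\Big\|=O(\log K_0).$$
The matrix $V=\nu^{-1/2}\sum_a|a\rangle\langle u_a|$ is a contraction.

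Let $B_i(z)$ tensor the state with the $i$-th block of $z$, divided by $2\sqrt{n/k}$, and absorb $V$ into $B_k$. Let
$$H(z)=\frac1{\sqrt n\,\log^2n}\sum_a\langle w_a,z\rangle\,|a\rangle\langle a| .$$
Gaussian moment bounds show that all these matrices are $(\log^2n)$-normalized for large $n$.

For $S=\delta w_a$, the state $|a\rangle$ is an eigenvector of $H(S)$ with eigenvalue $\delta\sqrt n/\log^2n\to\infty$. Its overlap with the input state is $(\delta/2)^k\nu^{-1/2}=K_0^{-1/4-o(1)}$.

(b) Let $w$ be uniform in $\{\pm1\}^n$. The $\chi^2$ divergence of $\delta w+G$ from $G$ is $\cosh(\delta^2)^n-1=o(1)$. With probability $1-o(1)$, the index of the planted codeword was not sampled. In that case the codeword is uniform and independent of the samples.

(c) For a fixed test, the acceptance probability under $\pi$ is an average of $K_0$ independent variables in $[0,1]$. By the same $\chi^2$ bound, their mean is within $o(1)$ of the acceptance probability on $G$. Now apply Hoeffding's inequality and a union bound. ∎

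Since $k$ is arbitrary, the number of samples in theorem 1 cannot be lowered to $Q^{4-\epsilon}\,{\rm poly}(n)2^{O(k)}$. Part (c) gives the same lower bound on the size of Boolean circuits. We do not claim that $V$ has an efficient quantum circuit. Theorem 4 limits simulations that depend only on the overlap.

Remark: the same construction shows why our theorems concern detection rather than recovery. Take $\delta=1$ and $k$ of order $\log n$. Measuring $\Psi(T)$ returns the planted index with probability about $4^{-k}/\nu=1/{\rm poly}(n)$, and the answer can be checked against $T$. A fixed classical algorithm recovers a uniform $w$ from $w+G$ with exponentially small probability. So, by the argument for (c), classical recovery needs $\Omega(K_0)=n^{\Omega(\log n)}$ bits of advice. This is consistent with theorem 3, because these signals are easy to detect.

## 7 Discussion

For detection in Gaussian noise, an input state with overlap $1/Q$ implies a classical test in dimension about $Q^4$, once the gap is a large enough constant. The test can be learned from that many sample signals. The relation between overlap and dimension found in Ref. [3] is therefore an instance of a general bound. At any constant gap, the speedup remains polynomial.

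We have not determined the best exponent for the runtime. The algorithm of theorem 1 multiplies vectors by dense matrices, so it takes time about $Q^8$ per input, while the lower bound is $Q^4$. The exponents in theorems 2 and 3 are larger, and grow as the gap shrinks.

The hypotheses also show where a superpolynomial speedup could still be found. One possibility is recovery in a regime where detection is easy, as in the remark above. A second is a vanishing relative gap, or more generally a long coherent interaction with the data, such as many nested stages of amplification. A third is non-Gaussian noise. In particular, our proofs do not cover the sparse constraint problems of Ref. [4], and it would be interesting to know whether the same bounds hold there.
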